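\documentclass{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}

\title{Necessary and sufficient learning rate conditions\\ in the central limit theorems for SGD-type methods}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine all learning rates with $\alpha_k\to0$ and $\sum\alpha_k=\infty$ for which the central limit theorem (CLT) holds for the last iterate of vanilla stochastic gradient descent (SGD), over the problems with a given Hessian and a given order of smoothness at the minimizer. No monotonicity, regularity or summability of the rates is assumed. When our criterion fails, there is a strongly convex finite-sum problem for which no matrix normalization of the error gives a standard normal limit. Besides two conditions that come from the linear theory, the criterion contains a nonlinear one, which for smooth objectives matters only if the condition number is at least two. We also characterize the rates that admit the classical scaling by $\sqrt{\alpha_n}$. For momentum and Nesterov SGD with constant damping and nonincreasing rates, we obtain an exact criterion outside some exceptional parameter values.
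\end{abstract}

\section{Introduction}

Let $x^*$ be a local minimizer of a differentiable function $f:\mathbb{R}^d\to\mathbb{R}$, with positive definite Hessian $A$ at $x^*$. The vanilla SGD (vSGD) approximates $x^*$ by
\begin{equation}\label{eq:vSGD}
x_k=x_{k-1}-\alpha_k\nabla f(x_{k-1})+\alpha_k\xi_k ,
\end{equation}
where $\alpha_k$ is the learning rate and $\xi_k$ is a centered noise. Its momentum variants with constant damping $\gamma>0$ can be written as
\begin{equation}\label{eq:mSGD}
\begin{split}
v_k&=(1-\gamma\alpha_k)v_{k-1}-\alpha_k\nabla f(x_{k-1}+\theta_kv_{k-1})+\alpha_k\xi_k,\\
x_k&=x_{k-1}+\alpha_kv_k .
\end{split}
\end{equation}
The choice $\theta_k=0$ is the momentum SGD (mSGD), and $\theta_k=(1-\gamma\alpha_k)\alpha_k$ is the usual Nesterov accelerated SGD (NaSGD). The version of NaSGD analyzed in \cite{LXY} has $\theta_k=(1-\gamma\alpha_k)\alpha_k/\alpha_{k-1}$.

Asymptotic normality of \eqref{eq:vSGD} for polynomial rates goes back to Chung, Sacks and Fabian \cite{Chung,Sacks,Fabian}. Fort \cite{Fort} treats Markovian noise and several limit points, for square summable rates such that $\alpha_k^{-1}\log(\alpha_{k-1}/\alpha_k)$ converges. For rates of order $1/k$, Zhang \cite{Zhang} works under a Lindeberg condition and includes the critical and subcritical gains. CLTs with momentum are proved in \cite{GPS,BBHS}. More recently, Haque et al.\ \cite{Haque} obtained sharp Wasserstein bounds for a Gaussian approximation with time-varying covariance, for polynomial and constant rates. Goldreich et al.\ \cite{Goldreich} developed a framework for general schedules and applied it to cyclical and linearly decaying ones.

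The closest work to ours is that of Li, Xiao and Yang \cite{LXY}, which builds on \cite{SS}. For $L$-smooth and $\mu$-strongly convex $f$, their Theorem 3.1 gives $\mathrm{Cov}(x_n)^{-1/2}(x_n-x^*)\Rightarrow N(0,I)$ without any summability of the rates. It requires
\begin{equation}\label{eq:LXY}
\alpha_n\le K\min_{k\le n+1}\alpha_k,\qquad
\frac{\alpha_n}{\alpha_m}\ge K^{-1}\prod_{k=m+1}^n(1-h_0\alpha_k)\quad(n>m\text{ large}),\qquad h_0<2\mu .
\end{equation}
These conditions exclude large increases of the rate, large drops, and the critical decay. To our knowledge, no necessary and sufficient condition on a general schedule has been given. We provide one. Our contributions are as follows.

\begin{enumerate}
\item \textit{An exact criterion for vSGD.} Theorem \ref{thm:vSGD} characterizes the schedules for which the CLT holds, among all schedules with $\alpha_k\to0$ and $\sum\alpha_k=\infty$. Its sufficiency part also replaces strong convexity by convergence in probability, and the $(2+\delta)$th noise moment by uniform integrability of the squares. Theorem \ref{thm:scale} characterizes the schedules for which $(x_n-x^*)/\sqrt{\alpha_n}$ has a nondegenerate normal limit.

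\item \textit{A criterion for mSGD and NaSGD.} For a class of rates that contains all nonincreasing ones, Theorem \ref{thm:mSGD} gives a sufficient condition. It is also necessary outside explicit exceptional parameter values. For underdamped mSGD it reduces to the divergence of one series.

\item \textit{Sharp limits on jumps of the rate.} Let $f$ be smooth, let $A$ have extreme eigenvalues $\lambda_d>2\lambda_1$, and run vSGD with constant rates $\eta_j\to0$ on long stages. The CLT holds for all such problems exactly when
\[
\eta_j^{\,2(\lambda_d-\lambda_1)/(\lambda_d-2\lambda_1)}\ll\eta_{j+1}\ll\eta_j^{1/2}.
\]
After larger drops a chi-square limit can appear, even for monotone rates that decay arbitrarily slowly.
\end{enumerate}

Several ingredients of the proofs are standard. We cut the trajectory into blocks of unit length in the time $\sum\alpha_k$, as in the ODE method \cite{KY}. We split the error into a martingale and a remainder, as in \cite{Fort,LXY,SS}. We first prove a rough decay rate and then insert it in the remainder, as in \cite{Zhang}. The main additional tool is a time window adapted to the schedule (Lemma \ref{lm:window}). It is long enough for the past to be forgotten, and the total noise injected during it tends to zero.

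Section \ref{sec:assum} fixes the setting. Sections \ref{sec:vSGD} and \ref{sec:mSGD} treat vSGD and the momentum methods, and Section \ref{sec:ex} works out concrete schedules. The proofs of the lemmas follow the conclusion, in the Appendix.

\section{Assumptions and Lemmas}\label{sec:assum}

We choose orthonormal coordinates in which $x^*=0$ and $A=\mathrm{diag}(\lambda_1,\dots,\lambda_d)$, with $0<\lambda_1\le\dots\le\lambda_d$. The matrix $A$ and an exponent $q=1+p\in(1,2]$ are fixed throughout. The state is $Z_k=x_k$ for \eqref{eq:vSGD} and $Z_k=(x_k,v_k)$ for \eqref{eq:mSGD}. Put $T_n=\sum_{k=1}^n\alpha_k$ and $\mathcal F_k=\sigma(Z_0,\xi_1,\dots,\xi_k)$.

\begin{assumption} The learning rates. These conditions are in force throughout.
\begin{enumerate}
\item[(A1)] The $\alpha_k>0$ are deterministic, $\alpha_k\to0$ and $T_n\to\infty$.
\item[(A2)] For \eqref{eq:mSGD} only, the $\theta_k$ are deterministic and one of the following holds.
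\begin{enumerate}
\item[(a)] $\theta_k=\theta+O(\alpha_k)$ with $\theta\ge0$, and there is $K$ with $\alpha_n\le K\alpha_k$ whenever $0\le T_n-T_k\le1$.
\item[(b)] $\theta_k=(1-\gamma\alpha_k)\alpha_k/\alpha_{k-1}$ with $\alpha_0=\alpha_1$, and the rates are nonincreasing. We then put $\theta=1$.
\end{enumerate}
\end{enumerate}
\end{assumption}

\begin{assumption} The objective and the noise. A problem $(f,Z_0,\{\xi_k\})$ is called \emph{admissible} if the following hold.
\begin{enumerate}
\item[(A3)] $\nabla f(x)=Ax+O(\|x\|^q)$ as $x\to0$.
\item[(A4)] $Z_n\to0$ in probability.
\item[(A5)] For some $r_0>0$, the variables $\tilde\xi_k=\xi_k1_{\{\|Z_{k-1}\|\le r_0\}}$ have uniformly integrable squared norms, and
\[
\E[\tilde\xi_k|\mathcal F_{k-1}]=0,\qquad \Sigma_k:=\E[\tilde\xi_k\tilde\xi_k^\top|\mathcal F_{k-1}]\overset{p}{\to}\Sigma
\]
for a deterministic $\Sigma\succ0$.
\end{enumerate}
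\end{assumption}

\begin{remark}
If $f$ is $C^3$ near $0$, then (A3) holds with $q=2$. The problems of \cite[Section 3]{LXY} are admissible, for some $q>1$, under every schedule satisfying (A1). Indeed, (A3) is assumed there, and strong convexity gives
\[
\E\|x_k\|^2\le(1-2\mu\alpha_k+C\alpha_k^2)\E\|x_{k-1}\|^2+C\alpha_k^2 ,
\]
which implies (A4). Their covariance and $(2+\delta)$th moment conditions then imply (A5).
\end{remark}

For the necessity statements we only use the following \emph{test problems}. We take $Z_0=0$, independent $\xi_k$ uniform on $\{-1,1\}^d$, and
\begin{equation}\label{eq:test}
f(x)=\tfrac12x^\top Ax-\varepsilon\chi(x)(w^\top x)\|x\|^q,\qquad \|w\|=1,\quad 0\le\varepsilon\le\varepsilon_0 .
\end{equation}
Here $\chi$ is a fixed smooth function with compact support, equal to $1$ near $0$, and $\varepsilon_0>0$ is small. These are finite-sum problems with $2^d$ terms and $\Sigma=I$. The function $f$ is $C^2$, strongly convex and $L$-smooth, and it is $C^\infty$ if $q=2$. Near $0$, its remainder $R(x):=Ax-\nabla f(x)$ equals $\varepsilon(\|x\|^qw+q(w^\top x)\|x\|^{q-2}x)$, so
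\begin{equation}\label{eq:sign}
w^\top R(x)\ge\varepsilon\|x\|^q,\qquad \|R(x)\|\le3\varepsilon\|x\|^q .
\end{equation}

For any problem, let $y_k$ be the point where the gradient is evaluated in step $k$, and put $R_k=Ay_k-\nabla f(y_k)$. Both methods then take the form
\begin{equation}\label{eq:rec}
Z_k=(e^{-\alpha_kD}+E_k)Z_{k-1}+\alpha_kG_k(\xi_k+R_k),\qquad \|E_k\|\le C\delta_k,\quad G_k=G+O(\alpha_k),
\end{equation}
with deterministic $E_k$ and $G_k$. For \eqref{eq:vSGD} we have $D=A$, $G_k=G=I$ and $\delta_k=\alpha_k^2$. For \eqref{eq:mSGD} we have
\[
D=\begin{pmatrix}0&-I\\A&\gamma I+\theta A\end{pmatrix},\quad
G_k=\begin{pmatrix}\alpha_kI\\I\end{pmatrix},\quad
G=\begin{pmatrix}0\\I\end{pmatrix},\quad
\delta_k=\alpha_k^2+\alpha_k|\theta_k-\theta| ,
\]
and the eigenvalues of $D$ are the roots of $z^2-(\gamma+\theta\lambda_j)z+\lambda_j$. In both cases $(G,DG)$ has full row rank, and the smallest real part $\nu$ of an eigenvalue of $D$ is positive. Define
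\begin{equation}\label{eq:VU}
V_n=\sum_{k\le n}\alpha_k^2e^{-(T_n-T_k)D}G\Sigma G^\top e^{-(T_n-T_k)D^\top},\qquad
U(t)=\sum_{T_k\le t}\alpha_k^2e^{-(t-T_k)D}e^{-(t-T_k)D^\top},
\end{equation}
where $k\ge1$, and
\[
U_n=U(T_n),\qquad \sigma(t)=\|U(t)\|^{1/2},\qquad a(t)=\sum_{t-1<T_k\le t}\alpha_k^2 .
\]
The matrix $V_n$ is the covariance of the linearized dynamics. The matrix $U_n$ is a substitute that does not involve $\Sigma$. By (A1), $a(t)$ and $\sigma(t)$ are bounded and tend to $0$ as $t\to\infty$.

\begin{lemma}\label{lm:basic}
For large $t$ and $n$,
\begin{equation}\label{eq:basic}
\sum_{t-1<T_k\le t}\delta_k\le C\big(a(t)+a(t-1)\big),\qquad cU_n\preceq V_n\preceq CU_n .
\end{equation}
Moreover, the test problems are admissible if $\varepsilon_0$ is small enough.
\end{lemma}

The proof is in Appendix \ref{app:basic}. We also use the following consequence of \cite[Corollary 3.1]{HH} and the Cram\'er--Wold device.

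\begin{lemma}[Martingale CLT]\label{lm:mclt}
Let $Y_{nk}$, $k\le n$, be square integrable $\mathcal F_k$-measurable vectors with $\E[Y_{nk}|\mathcal F_{k-1}]=0$. Suppose that $\sum_k\E[Y_{nk}Y_{nk}^\top|\mathcal F_{k-1}]\overset{p}{\to}I$, and that $\sum_k\E[\|Y_{nk}\|^21_{\{\|Y_{nk}\|>\eta\}}]\to0$ for every $\eta>0$. Then $\sum_kY_{nk}\Rightarrow N(0,I)$.
\end{lemma}

We count blocks backwards from the terminal time $T_n$. Let $n(t)=\max\{k\ge0:T_k\le t\}$. For $i=0,1,\dots$, suppressing the dependence on $n$, put
\[
t_i=T_n-i,\qquad n_i=n(t_i),\qquad I_i=\{k\ge1:t_{i+1}<T_k\le t_i\},
\]
\[
a_i=a(t_i),\qquad \sigma_i=\sigma(t_i),\qquad \psi_i=\|U_n^{-1/2}e^{-iD}\|,\qquad M_i=\max_{n_{i+1}\le k\le n_i}\|Z_k\| .
\]
Note that $a_i=\sigma_i=0$ once $t_i<T_1$. Let $\kappa(s)=\|e^{-sD}\|$. By the Jordan form, $\kappa(s)\asymp(1+s)^{r}e^{-\nu s}$ on $s\ge0$ for an integer $r\ge0$. Hence $\kappa(s)\le Ce^{\nu s'}\kappa(s+s')$ for $s,s'\ge0$. Taking the traces of $U(t_i)$ and of $U_n^{-1/2}U_nU_n^{-1/2}$ gives the first two of the estimates
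\begin{equation}\label{eq:trace}
\sigma_i^2\asymp\sum_{j\ge i}\kappa(j-i)^2a_j,\qquad \sum_i\psi_i^2a_i\le C,\qquad \sigma_i\le Ce^{\nu i}\sigma_0 ,
\end{equation}
and the third follows from the first. They hold with any real terminal time $T\ge T_1$ in place of $T_n$. We also have
\begin{equation}\label{eq:mono}
U(t+s)\succeq e^{-sD}U(t)e^{-sD^\top}\quad(s\ge0),
\end{equation}
and the same relation holds between $V_n$ and $V_k$ for $k\le n$.

Our results involve three conditions on the schedule:
\begin{enumerate}
\item[(C1)] $\sum_k\alpha_k^2e^{2\nu T_k}=\infty$;
\item[(C2)] $\alpha_n^2\|U_n^{-1}\|\to0$;
\item[(C3)] $\Gamma_n:=\sum_{i\ge0}\psi_i\sigma_i^q\to0$.
\end{enumerate}
Condition (C1) makes the early steps negligible, and (C2) does so for the latest step. Together they are Feller's negligibility condition for the linearized recursion. Condition (C3) says that the remainder produced by the widest direction of $U_n$ is negligible in every direction.

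\medskip
\noindent\textbf{Notational convention.} The positive constants $c,C$ may depend on the problem and the schedule, but not on any index. We write $a\asymp b$ if $cb\le a\le Cb$. Norms are Euclidean norms and the induced operator norms. Coordinates are written $x^{(j)}$. Estimates are meant for large $n$.

\section{CLT for vSGD}\label{sec:vSGD}

For vSGD we have $\nu=\lambda_1$ and $U(t)=\mathrm{diag}(u_{\lambda_1}(t),\dots,u_{\lambda_d}(t))$, where
\[
u_\lambda(t)=\sum_{T_k\le t}\alpha_k^2e^{-2\lambda(t-T_k)} .
\]
The following is our main result.

\begin{theorem}\label{thm:vSGD}
For vSGD with any schedule satisfying (A1), the following are equivalent.
\begin{enumerate}
\item[(a)] For every admissible problem, $V_n^{-1/2}(x_n-x^*)\Rightarrow N(0,I)$.
\item[(b)] For every test problem, there are deterministic $d\times d$ matrices $B_n$ with $B_n(x_n-x^*)\Rightarrow N(0,I)$.
\item[(c)] Conditions (C1)--(C3) hold.
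\item[(d)] We have
\begin{equation}\label{eq:crit}
\sum_k\alpha_k^2e^{2\lambda_1T_k}=\infty,\qquad
\frac{\alpha_n^2}{u_{\lambda_d}(T_n)}\to0,\qquad
\frac{u_{\lambda_1}(T_n)^q}{u_{\lambda_d}(T_n)}\to0,
\end{equation}
and, in case $q\lambda_1$ is an eigenvalue of $A$, also
\begin{equation}\label{eq:res}
\sum_{i\ge0}e^{-q\lambda_1i}\,u_{\lambda_1}(T_n-i)^{q/2}=o\big(u_{q\lambda_1}(T_n)^{1/2}\big).
\end{equation}
\end{enumerate}
If $\lambda_d<q\lambda_1$, the third condition in \eqref{eq:crit} follows from the first.
\end{theorem}

For $q=2$, the exceptional relation $\lambda_j=2\lambda_1$ is a resonance in the sense of Poincar\'e's linearization theory for the gradient flow.

We need two lemmas. Both hold for the general recursion \eqref{eq:rec}, and they are proved in Appendices \ref{app:window} and \ref{app:modes}.

\begin{lemma}\label{lm:window}
Assume (C1) and consider an admissible problem. There are deterministic integers $m=m_n\to\infty$ with $T_n-m\to\infty$, and events $\Omega_n$ with $\PP(\Omega_n)\to1$, such that the following hold.
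\begin{enumerate}
\item[(a)] $\sum_{i\ge0}\psi_ia_i^{q/2}\to0$ and $\sum_{i\ge m}\psi_i\sigma_i\to0$.
\item[(b)] $\max_{i<m}M_i\to0$ uniformly on $\Omega_n$, and $\E[M_i^21_{\Omega_n}]\le C\sigma_i^2$ for all $i<m$.
\item[(c)] With $W_{nk}=\alpha_kV_n^{-1/2}e^{-(T_n-T_k)D}$,
\begin{equation}\label{eq:repr}
V_n^{-1/2}Z_n=\sum_{k=1}^nW_{nk}G\tilde\xi_k+\sum_{n_m<k\le n}W_{nk}G_kR_k+o_P(1).
\end{equation}
\end{enumerate}
\end{lemma}

Let $P_b$ be the spectral projection of $D$ for the eigenvalues with real part $b$, and put
\[
\Gamma_n(b)=\sum_{i\ge0}\|U_n^{-1/2}e^{-iD}P_b\|\,\sigma_i^q .
\]
Since $\sum_bP_b=I$, we have $\Gamma_n\asymp\sum_b\Gamma_n(b)$.

\begin{lemma}\label{lm:modes}
Assume (C1). If $b<q\nu$, then $\Gamma_n(b)\to0$. If $b>q\nu$, then $\Gamma_n(b)\le C\psi_0\sigma_0^q$.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:vSGD}]
The three conditions in \eqref{eq:crit} are (C1), (C2) and $\psi_0\sigma_0^q\to0$. Condition \eqref{eq:res} is $\Gamma_n(q\lambda_1)\to0$. Since $\psi_0\sigma_0^q\le\Gamma_n$, Lemma \ref{lm:modes} gives (c)$\Leftrightarrow$(d) and the last sentence of the theorem. The implication (a)$\Rightarrow$(b) is clear. We prove (c)$\Rightarrow$(a) in Steps 1 and 2, and (b)$\Rightarrow$(c) in Steps 3 and 4. Steps 1 and 2, and the part of Step 3 on (C1), are written for the general recursion \eqref{eq:rec}.

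\medskip
\textbf{Step 1.} The martingale term, under (C1) and (C2).

By \eqref{eq:basic} and \eqref{eq:trace}, $\sum_k\|W_{nk}\|^2\le C$. By \eqref{eq:basic} and \eqref{eq:mono},
\[
\|W_{nk}\|\le C\alpha_k\|U_k^{-1/2}\| ,
\]
which is small for large $k$ by (C2). A fixed $k$ eventually satisfies $k\le n_m$, and then $\|W_{nk}\|\le C\sum_{i\ge m}\psi_i\sigma_i\to0$. Hence $\bar W_n:=\max_k\|W_{nk}\|\to0$.

Uniform integrability gives $\E\|\Sigma_k-\Sigma\|\to0$. Since $\sum_kW_{nk}G\Sigma G^\top W_{nk}^\top=I$, we get
\[
\E\Big\|\sum_kW_{nk}G\Sigma_kG^\top W_{nk}^\top-I\Big\|\le\sum_k\|W_{nk}\|^2\,\E\|\Sigma_k-\Sigma\|\to0 .
\]
The Lindeberg sum is at most $C\sup_k\E[\|\tilde\xi_k\|^21_{\{\|\tilde\xi_k\|>\eta/\bar W_n\}}]\to0$. Lemma \ref{lm:mclt} gives $\sum_kW_{nk}G\tilde\xi_k\Rightarrow N(0,I)$.

\medskip
\textbf{Step 2.} The remainder term.

By (A3), Lemma \ref{lm:window}(b) and $q\le2$,
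\begin{equation}\label{eq:rem}
\E\Big[1_{\Omega_n}\sum_{n_m<k\le n}\|W_{nk}G_kR_k\|\Big]\le C\sum_{i<m}\psi_i\,\E[M_i^q1_{\Omega_n}]\le C\Gamma_n .
\end{equation}
Under (C3), Step 1 and \eqref{eq:repr} now give $V_n^{-1/2}Z_n\Rightarrow N(0,I)$.

\medskip
\textbf{Step 3.} Necessity of (C1) and (C2).

Suppose $B_nZ_n\Rightarrow N(0,I)$. Then $e_n^\top B_nZ_n\Rightarrow N(0,1)$ for every sequence of unit vectors $e_n$. Thus $B_n$ is eventually invertible, and
\begin{equation}\label{eq:dir}
\ell^\top Z_n/\|B_n^{-\top}\ell\|\Rightarrow N(0,1)\qquad\text{for every real }\ell\ne0 .
\end{equation}
Take the test problem with $\varepsilon=0$. Then $Z_n=\sum_k\alpha_k\Phi_{k,n}G_k\xi_k$, where $\Phi_{k,k}=I$ and $\Phi_{k,j}=(e^{-\alpha_jD}+E_j)\Phi_{k,j-1}$.

Divided by its standard deviation, $\ell^\top Z_n$ is a sum of independent signs with coefficients $b_{nj}$ satisfying $\sum_jb_{nj}^2=1$. Its sixth moments are bounded, so every limit law has mean $0$ and variance $1$. By \eqref{eq:dir} and convergence of types, the limit is $N(0,1)$. The fourth moment $3-2\sum_jb_{nj}^4$ therefore tends to $3$, and so $\max_j|b_{nj}|\to0$. Applying this to real and imaginary parts gives, for every complex $\ell\ne0$,
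\begin{equation}\label{eq:feller}
\max_{k\le n}\|\alpha_k\ell^*\Phi_{k,n}G_k\|^2=o\Big(\sum_{k\le n}\|\alpha_k\ell^*\Phi_{k,n}G_k\|^2\Big).
\end{equation}

Suppose (C1) fails. Then $\sum_k\delta_ke^{2\nu T_k}<\infty$ by \eqref{eq:basic}. The $\Phi_{k,n}$ are uniformly bounded, since in the norm \eqref{eq:norm} of the Appendix each factor has norm at most $1+C\delta_j$. Choose $\ell\neq0$ with $\ell^*D=z\ell^*$ and $\Re z=\nu$. Then $\ell^*G\ne0$, because $(G,DG)$ has full row rank. Telescoping gives
\[
e^{z(T_n-T_k)}\ell^*\Phi_{k,n}=\ell^*+\sum_{j=k+1}^ne^{z(T_j-T_k)}\ell^*E_j\Phi_{k,j-1}.
\]
The last sum is bounded, and it tends to $0$ as $k\to\infty$, uniformly in $n$. Thus the sum in \eqref{eq:feller} is $O(e^{-2\nu T_n})$, while its term with one fixed large $k$ is at least $ce^{-2\nu T_n}$. This contradiction proves (C1).

For vSGD, apply \eqref{eq:feller} to the $d$th coordinate and keep only $k=n$ on the left. Since $|1-\lambda_d\alpha_j|\le e^{-\lambda_d\alpha_j}$ for all but finitely many $j$, the sum on the right is at most $Cu_{\lambda_d}(T_n)$. This proves (C2).

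\medskip
\textbf{Step 4.} Necessity of (C3).

Suppose (C3) fails. Then for some $\lambda=\lambda_j$ and along a subsequence, to which we restrict $n$,
\[
\Gamma_n(\lambda)=u_\lambda(T_n)^{-1/2}\sum_{i\ge0}e^{-\lambda i}\sigma_i^q\ge c .
\]
Lemma \ref{lm:modes} shows that $j\ne1$. Take the test problem in which $\varepsilon>0$ and $w$ is the $j$th coordinate vector. Then $V_n=U_n$. Put
\[
\omega_{nk}=\frac{\alpha_ke^{-\lambda(T_n-T_k)}}{u_\lambda(T_n)^{1/2}},\qquad
S_n=\sum_{n_m<k\le n}\omega_{nk}\,\sigma(T_{k-1})^q .
\]

We first show that $S_n\ge c$. For $i<m$ we have $\sum_{k\in I_i}\alpha_k\ge1/2$, and $\sigma(T_{k-1})\ge e^{-\lambda_1}\sigma_{i+1}$ for $k\in I_i$. So the terms $1\le i\le m$ of $\Gamma_n(\lambda)$ add up to at most $CS_n$. The terms $i>m$ add up to $o(1)$ by Lemma \ref{lm:window}(a). Since $\sigma_0^2\le\sigma_1^2+a_0$, the term $i=0$ is at most $CS_n+\psi_0a_0^{q/2}=CS_n+o(1)$. Hence $S_n\ge c$.

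In \eqref{eq:repr} we may replace $\tilde\xi_k$ by $\xi_k$, since the mean square error is at most $C\sum_k\|W_{nk}\|^2\PP(\|Z_{k-1}\|>r_0)\to0$. Define
\[
Y_k=\sigma(T_k)^{-1}\sum_{l\le k}\alpha_le^{-\lambda_1(T_k-T_l)}\xi_l^{(1)},\qquad
N_n=\sum_{k\le n}\omega_{nk}\xi_k^{(j)} .
\]
Both converge in law to $N(0,1)$ by Step 1. For the first coordinate, \eqref{eq:rem} holds with $\Gamma_n(\lambda_1)$ in place of $\Gamma_n$, and $\Gamma_n(\lambda_1)\to0$ along the full sequence. Therefore
\begin{equation}\label{eq:first}
x_k^{(1)}/\sigma(T_k)-Y_k\overset{p}{\to}0\qquad(k\to\infty).
\end{equation}
Let $\varphi(y)=\min\{1,\|y\|^q\}$, a bounded Lipschitz function, and put
\[
Q_n=S_n^{-1}\sum_{n_m<k\le n}\omega_{nk}\,\sigma(T_{k-1})^q\,\varphi(Y_{k-1})\in[0,1].
\]
Since $n_m\to\infty$, $\E Q_n$ has a positive limit. Also $Q_n$ is independent of $N_n$, because $j\ne1$.

By \eqref{eq:sign}, on $\Omega_n$ we have $R_k^{(j)}\ge\varepsilon\sigma(T_{k-1})^q\varphi(x_{k-1}^{(1)}/\sigma(T_{k-1}))$ for $n_m<k\le n$. The $j$th coordinate of \eqref{eq:repr}, the bound $S_n\ge c$ and \eqref{eq:first} now give
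\[
x_n^{(j)}/u_\lambda(T_n)^{1/2}\ge N_n+cQ_n+o_P(1).
\]
Along a further subsequence, $(N_n,Q_n)\Rightarrow(N,Q)$. Here $N$ is standard normal and independent of $Q\ge0$, and $\E Q>0$. Hence
\[
\liminf\PP(x_n^{(j)}>0)\ge\PP(N+cQ>0)>\tfrac12 .
\]
This contradicts \eqref{eq:dir}.
\end{proof}

\begin{remark}\label{rem:slow}
For the general recursion \eqref{eq:rec}, (C1)--(C3) hold whenever
\begin{equation}\label{eq:slow}
U_n\succeq c\alpha_nI\quad\text{and}\quad \alpha_k\le C\alpha_ne^{h(T_n-T_k)}\quad(k\le n)\quad\text{for some }h\in(0,2\nu).
\end{equation}
Indeed, (C2) is immediate, and $\alpha_ne^{hT_n}\ge c$ gives (C1). Next, $a_i\le C\alpha_ne^{hi}$, so $\sigma_i^2\le C\alpha_ne^{hi}$ by \eqref{eq:trace}. Choose $q'\in(1,q]$ with $q'h<2\nu$. Since $\sigma_i^q\le C\sigma_i^{q'}$,
\[
\Gamma_n\le C\alpha_n^{(q'-1)/2}\sum_i\kappa(i)e^{q'hi/2}\to0 .
\]
Because $\mu\le\lambda_1$, the conditions \eqref{eq:LXY} imply \eqref{eq:slow}. In the setting of \cite{LXY}, their Lemma 3.2 also gives $\E\|x_n\|^{2+\delta}\le C\alpha_n^{1+\delta/2}$. Then $V_n^{-1/2}\mathrm{Cov}(x_n)V_n^{-1/2}\to I$, so their normalization is recovered.
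\end{remark}

The scaling by $\sqrt{\alpha_n}$ is obtained in \cite{LXY} under the further condition $(\alpha_n-\alpha_{n+1})/\alpha_n^2\to d_0<2\mu$. The next result shows that this is the right condition up to asymptotic equivalence, with $\lambda_1$ in place of $\mu$. Its necessity part is a discrete analogue of the converse half of Karamata's theorem \cite[Section 1.6]{BGT}.

\begin{theorem}\label{thm:scale}
For vSGD under (A1), $(x_n-x^*)/\sqrt{\alpha_n}$ has a nondegenerate centered normal limit for every admissible problem if and only if there are $d_0\in[0,2\lambda_1)$ and $g_n>0$ with
\begin{equation}\label{eq:rv}
\alpha_n/g_n\to1,\qquad \log(g_{n-1}/g_n)=(d_0+o(1))\alpha_n .
\end{equation}
The limit is then $N(0,W^*)$, where $AW^*+W^*A-d_0W^*=\Sigma$.
\end{theorem}

\begin{proof}
Assume \eqref{eq:rv}. Then the second bound in \eqref{eq:slow} holds for every $h\in(d_0,2\lambda_1)$. Also $\alpha_k/\alpha_n=(1+o(1))e^{d_0(T_n-T_k)}$, uniformly for bounded $T_n-T_k$. Dominated convergence of Riemann sums gives
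\[
V_n/\alpha_n\to\int_0^\infty e^{d_0s}e^{-sA}\Sigma e^{-sA}\,ds=W^*\succ0 .
\]
So \eqref{eq:slow} holds, and Theorem \ref{thm:vSGD} applies.

Conversely, take the test problem with $\varepsilon=0$. The variance of $x_n^{(1)}$ satisfies $c_n=(1-\lambda_1\alpha_n)^2c_{n-1}+\alpha_n^2$. By Step 3 above, $x_n^{(1)}/\sqrt{c_n}\Rightarrow N(0,1)$. Hence $c_n/\alpha_n\to\bar c\in(0,\infty)$, and
\[
\log(c_{n-1}/c_n)=\log(1-\alpha_n^2/c_n)-2\log(1-\lambda_1\alpha_n)=(2\lambda_1-1/\bar c+o(1))\alpha_n .
\]
Take $g_n=c_n/\bar c$ and $d_0=2\lambda_1-1/\bar c$. We have $d_0\ge0$ because $g_n\to0$ and $T_n\to\infty$.
\end{proof}

\section{CLT for mSGD and NaSGD}\label{sec:mSGD}

We turn to the joint law of $Z_n=(x_n,v_n)$ in \eqref{eq:mSGD}. The first term $\psi_0\sigma_0^q$ of $\Gamma_n$ tends to zero exactly when
\begin{equation}\label{eq:shape}
\lambda_{\max}(U_n)^q=o\big(\lambda_{\min}(U_n)\big).
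\end{equation}

\begin{theorem}\label{thm:mSGD}
Consider \eqref{eq:mSGD} under (A1) and (A2), and the statement
\begin{equation}\label{eq:mCLT}
V_n^{-1/2}Z_n\Rightarrow N(0,I)\quad\text{for every admissible problem.}
\end{equation}
\begin{enumerate}
\item[(i)] (C1) and (C3) imply \eqref{eq:mCLT}.
\item[(ii)] \eqref{eq:mCLT} implies (C1). If $\gamma\theta\ne1$, it also implies \eqref{eq:shape}.
\item[(iii)] If $\gamma\theta\ne1$ and no eigenvalue of $D$ has real part $q\nu$, then \eqref{eq:mCLT} holds if and only if (C1) and \eqref{eq:shape} hold.
\item[(iv)] If all eigenvalues of $D$ have real part less than $q\nu$, then \eqref{eq:mCLT} holds if and only if (C1) holds.
\end{enumerate}
\end{theorem}

\begin{proof}
By (A2), $U_n\succeq ca_0I\succeq c\alpha_nI$, so (C2) holds. Thus (i) and the first claim of (ii) follow from Steps 1--3 in the proof of Theorem \ref{thm:vSGD}. Parts (iii) and (iv) follow from (i), (ii) and Lemma \ref{lm:modes}. It remains to derive a contradiction from \eqref{eq:mCLT}, $\gamma\theta\neq1$ and the failure of \eqref{eq:shape}.

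\medskip
\textbf{Step 1.} Choice of the test problem.

All test problems have the same $V_n$. Let $\varsigma_n^2$ be its smallest eigenvalue, with unit eigenvector $\ell_n$. Along a subsequence,
\[
\varsigma_n\le C\sigma_0^q,\qquad \ell_n\to\ell,\qquad V_n/\sigma_0^2\to H\ne0 .
\]
Since $U_n\succeq c(a_0+a_1)I$, we have $a_0+a_1\le C\varsigma_n^2=o(\sigma_0^2)$. For $s=T_n-T_k\in[0,1]$ we have $V_n=e^{-sD}V_ke^{-sD^\top}+O(a_0)$. Hence, uniformly in such $k$,
\begin{equation}\label{eq:Vk}
V_k/\sigma_0^2=e^{sD}He^{sD^\top}+o(1).
\end{equation}

Put $J=(I,\theta I)$. If $z=(x,v)$ and $Jz=0$, then $JDz=(\gamma\theta-1)v$. So $Jz=JDz=0$ forces $z=0$, and the analytic function $s\mapsto Je^{sD}H^{1/2}$ is not identically zero. Neither is $g(s)=G^\top e^{-sD^\top}\ell$, since $(G,DG)$ has full row rank. Choose $0<s_1<s_2<1$ and a unit vector $w$ such that, on $[s_1,s_2]$, neither function vanishes and $\big\|g/\|g\|-w\big\|\le1/8$. We use the test problem with this $w$ and $\varepsilon>0$.

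\medskip
\textbf{Step 2.} A drift of fixed sign.

Let $n'=n(T_n-s_2)$, $n''=n(T_n-s_1)$ and $h_k=\varsigma_n^{-1}e^{-(T_n-T_k)D^\top}\ell_n$. In this step all sums run over $n'<k\le n''$. By \eqref{eq:rec},
\begin{equation}\label{eq:incr}
h_{n''}^\top Z_{n''}-h_{n'}^\top Z_{n'}-\sum\alpha_kh_k^\top G_k\xi_k
=\sum\alpha_kh_k^\top G_kR_k+\sum h_k^\top E_kZ_{k-1}.
\end{equation}
Lemma \ref{lm:window}(b) gives $M_0=O_P(\sigma_0)$. The last sum is bounded by $C\varsigma_n^{-1}(a_0+a_1)M_0=o_P(1)$.

We have $\varsigma_nG_k^\top h_k=g(T_n-T_k)+o(1)$. By \eqref{eq:sign} and the choice of $w$, on $\Omega_n$,
\[
\sum\alpha_kh_k^\top G_kR_k\ge c\varsigma_n^{-1}\sum\alpha_k\|y_k\|^q\ge c\sum\alpha_k\varphi(y_k/\sigma_0),
\]
where $\varphi(y)=\min\{1,\|y\|^q\}$. Moreover $y_k-JZ_{k-1}=(\theta_k-\theta)v_{k-1}$, and $\sum\alpha_k|\theta_k-\theta|\to0$ by \eqref{eq:basic}. So the right side of \eqref{eq:incr} is at least $cQ_n+o_P(1)$, where
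\[
Q_n=\sum\alpha_k\varphi(JZ_{k-1}/\sigma_0)
\]
is bounded. By \eqref{eq:mCLT} and \eqref{eq:Vk}, with $\mathcal N\sim N(0,I)$,
\[
\E Q_n\to\int_{s_1}^{s_2}\E\,\varphi(Je^{sD}H^{1/2}\mathcal N)\,ds>0 .
\]

Now consider the left side of \eqref{eq:incr}. We have $h_k^\top V_kh_k\le1$. By \eqref{eq:mCLT}, its first two terms are therefore tight, and their limit laws are centered normal, possibly degenerate. The third term is centered with variance at most $Ca_0/\varsigma_n^2\le C$, so its limit laws are centered too. Pass to a joint limit of these three terms and $Q_n$. We obtain an integrable variable with mean zero that is almost surely at least $cQ$, where $\E Q>0$. This is impossible.
\end{proof}

If $\theta=0$ and $\gamma^2\le4\lambda_1$, all eigenvalues of $D$ have real part $\gamma/2$. Part (iv) then gives a criterion that involves neither the condition number nor the size of the drops.

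\begin{corollary}
For mSGD or the usual NaSGD with $\gamma^2\le4\lambda_1$ and nonincreasing rates satisfying (A1), the CLT \eqref{eq:mCLT} holds if and only if $\sum_k\alpha_k^2e^{\gamma T_k}=\infty$.
\end{corollary}

\section{Examples}\label{sec:ex}

This section concerns vSGD, and ``the CLT holds'' refers to statement (a) of Theorem \ref{thm:vSGD}. The first example allows the rate to oscillate arbitrarily between two different powers.

\begin{corollary}
If $cn^{-\beta_2}\le\alpha_n\le Cn^{-\beta_1}$ with $0<\beta_1\le\beta_2<\min\{1,q\beta_1\}$, then the CLT holds.
\end{corollary}

\begin{proof}
We have $T_n-T_{\lfloor n/2\rfloor}\ge cn^{1-\beta_2}$. This gives (C1), and also $a_i\le C_hn^{-\beta_1}e^{hi}$ for every $h>0$. Further, $U_n\succeq cn^{-\beta_2}I$, which gives (C2) because $\beta_2<2\beta_1$. For small $h$, the computation in Remark \ref{rem:slow} gives $\Gamma_n\le Cn^{(\beta_2-q\beta_1)/2}\to0$.
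\end{proof}

The second example is the stagewise schedule. It also shows that \eqref{eq:res} cannot be omitted.

\begin{corollary}\label{cor:stage}
Suppose stage $j$ uses a constant rate $\eta_j\to0$, and the rates in that stage add up to $\tau_j\ge\lambda_1^{-1}\log(1/\eta_j)$. The CLT holds if and only if $\eta_{j+1}^2=o(\eta_j)$ and, in addition,
\[
\begin{cases}
\text{nothing further}, & \lambda_d<q\lambda_1,\\[2pt]
\eta_j^{p/2}\log_+(\eta_j/\eta_{j+1})\to0, & \lambda_d=q\lambda_1,\\[2pt]
\eta_j^{\,q^*}=o(\eta_{j+1}),\quad q^*=\dfrac{q(\lambda_d-\lambda_1)}{\lambda_d-q\lambda_1}, & \lambda_d>q\lambda_1 .
\end{cases}
\]
\end{corollary}

\begin{proof}
Write $\eta=\eta_j$ and $\eta'=\eta_{j+1}$, and let $\lambda$ be an eigenvalue of $A$. The function $u_\lambda$ is bounded, so at time $s$ into stage $j$ it is at most $C(e^{-2\lambda s}+\eta)$. At the end of that stage, $u_\lambda\asymp\eta$. The partial sum in (C1) is then at least $c\eta e^{2\lambda_1\tau_j}\ge c/\eta$, so (C1) holds.

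For an iterate at time $s\in[\eta',\tau_{j+1}]$ into stage $j+1$,
\[
u_\lambda\asymp\eta e^{-2\lambda s}+b_s,\qquad b_s:=\eta'\min\{s,1\}.
\]
Thus (C2) follows from $\eta'^2=o(\eta)$, and the case $s=\eta'$ gives the converse.

Up to constants and a term $o(1)$, the last ratio in \eqref{eq:crit} is
\[
\frac{\eta^qe^{-2q\lambda_1s}}{\eta e^{-2\lambda_ds}+b_s}.
\]
This is $O(\eta^p)$ if $s\le1$, if $\eta'\ge\eta$, or if $\lambda_d\le q\lambda_1$. Otherwise its maximal order is reached when $\eta e^{-2\lambda_ds}=\eta'$, which happens within the stage. That order is $(\eta^{q^*}/\eta')^{1-q\lambda_1/\lambda_d}$.

Finally, let $q\lambda_1$ be an eigenvalue. In \eqref{eq:res}, the terms $i\le s$ contribute a quantity of order $(1+s)\eta^{q/2}e^{-q\lambda_1s}$, plus $O(b_s^{q/2})$. The other terms contribute at most
\[
Ce^{-q\lambda_1s}\big(\eta^{q/2}+(1+\tau_j)e^{-q\lambda_1\tau_j}\big)\le C\eta^{q/2}e^{-q\lambda_1s}.
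\]
Divide by $(\eta e^{-2q\lambda_1s}+b_s)^{1/2}$ and maximize over $s$. Up to $o(1)$, the result has order $\eta^{p/2}\log_+(\eta/\eta')$. When $\lambda_d>q\lambda_1$, this tends to zero as soon as $\eta^{q^*}=o(\eta')$.
\end{proof}

Our last example shows that a failure of (C3) need not be repairable by recentering.

\begin{proposition}
Let $d=q=2$ and $\lambda_2>2\lambda_1$. Take the noise and initial value of the test problems, and
\[
f(x)=\tfrac12x^\top Ax-\varepsilon\chi(x)(x^{(1)})^2x^{(2)}
\]
with small $\varepsilon>0$. Assume (C1) and (C2). Along any subsequence on which $u_{\lambda_2}(T_n)=o(u_{\lambda_1}(T_n)^2)$,
\[
\Big(\frac{x_n^{(1)}}{u_{\lambda_1}(T_n)^{1/2}},\ \frac{x_n^{(2)}}{u_{\lambda_1}(T_n)}\Big)\Rightarrow\Big(N,\ \frac{\varepsilon N^2}{\lambda_2-2\lambda_1}\Big),\qquad N\sim N(0,1).
\]
\end{proposition}

\begin{proof}
The problem is admissible by the argument of Appendix \ref{app:basic}. As in \eqref{eq:first}, $x_n^{(1)}/\sigma_0\Rightarrow N$. By \eqref{eq:repr},
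\[
x_n^{(2)}=\varepsilon\sum_{n_m<k\le n}\alpha_ke^{-\lambda_2(T_n-T_k)}(x_{k-1}^{(1)})^2+o_P(\sigma_0^2).
\]
Fix an integer $h$. By Lemma \ref{lm:window}(b) and \eqref{eq:trace}, the blocks $h\le i<m$ contribute at most $C\sigma_0^2e^{-(\lambda_2-2\lambda_1)h}$ in mean on $\Omega_n$.

For $i\le h$ we have $a_i\le C_hu_{\lambda_2}(T_n)=o(\sigma_0^4)$ and $M_i=O_P(\sigma_0)$. So \eqref{eq:rec} and Doob's inequality give
\[
x_k^{(1)}=e^{\lambda_1(T_n-T_k)}x_n^{(1)}+o_P(\sigma_0),
\]
uniformly for $n_h\le k\le n$. The blocks $i<h$ thus contribute $\varepsilon(x_n^{(1)})^2\int_0^he^{-(\lambda_2-2\lambda_1)s}ds+o_P(\sigma_0^2)$. Now let $h\to\infty$.
\end{proof}

By convergence of types, no affine normalization of $x_n$ has a standard normal limit in this example. The proof of Corollary \ref{cor:stage} shows that such a subsequence exists if $\eta_1<1$ and $\eta_{j+1}=\eta_j^{q^*+1}$. The stages may be made as long as we like, so this can happen for nonincreasing rates that tend to zero arbitrarily slowly.

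\section{Conclusion}

For vSGD we have characterized the learning rates that guarantee the CLT, both for a general matrix normalization and for the scaling by $\sqrt{\alpha_n}$. Necessity is meant over the class of problems with given $A$ and $q$. A particular problem, such as a quadratic one with Gaussian noise, may satisfy the CLT under more schedules.

For the momentum methods the answer is less complete. We assume (A2), and we prove the necessity of \eqref{eq:shape} only for the normalization by $V_n$. A gap between our sufficient and necessary conditions can remain when $\gamma\theta=1$ or when an eigenvalue of $D$ has real part $q\nu$. Vanishing damping and time averages, which are also studied in \cite{LXY}, are not treated here.

\section{Appendix: Proofs of the lemmas}

For $0<\nu''<\nu$ we use the Euclidean norm
\begin{equation}\label{eq:norm}
|z|_*^2=\int_0^\infty e^{2\nu''s}\|e^{-sD}z\|^2ds,\qquad\text{which satisfies}\quad |e^{-sD}z|_*\le e^{-\nu''s}|z|_*\quad(s\ge0).
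\end{equation}
Iterating \eqref{eq:rec} gives, for $l\le k$,
\begin{equation}\label{eq:voc}
Z_k=e^{-(T_k-T_l)D}Z_l+\sum_{j=l+1}^ke^{-(T_k-T_j)D}\big(\alpha_jG_j\xi_j+\alpha_jG_jR_j+E_jZ_{j-1}\big).
\end{equation}

\subsection{Proof of Lemma \ref{lm:basic}}\label{app:basic}

\begin{proof}
Except in case (A2)(b), we have $\delta_k\le C\alpha_k^2$, and the first bound is clear. In case (A2)(b), $\delta_k\le C\alpha_k^2+\alpha_{k-1}-\alpha_k$. Over the block, the differences add up to at most $\alpha_{n(t-1)}$. By monotonicity this is at most $2a(t-1)$ for large $t$.

The bound $V_n\preceq CU_n$ is clear, and so is the lower bound for vSGD. For \eqref{eq:mSGD}, put $\Lambda(s)=e^{-sD}G\Sigma G^\top e^{-sD^\top}$. Since $(G,DG)$ has full row rank, $\int_0^1\Lambda(s)ds\succ0$. By convergence of Riemann sums, there is $j_0$ with
\[
\sum_{k:\,0\le T_j-T_k\le1}\alpha_k\Lambda(T_j-T_k)\succeq cI\qquad(j\ge j_0).
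\]
For these $k$ we have $\alpha_j\le C\alpha_k$ by (A2). Hence, for $j_0\le j\le n$,
\[
\alpha_j^2e^{-(T_n-T_j)D}e^{-(T_n-T_j)D^\top}\preceq C\alpha_j\sum_{k:\,0\le T_j-T_k\le1}\alpha_k^2\Lambda(T_n-T_k).
\]
Sum over $j$. For each $k$, the relevant $\alpha_j$ have a bounded sum, so the right side adds up to at most $CV_n$. Each of the finitely many terms $j<j_0$ of $U_n$ is at most a constant multiple of the term $j_0$. Thus $U_n\preceq CV_n$.

For a test problem, $\|R_k\|\le C\varepsilon\|Z_{k-1}\|$ holds everywhere. Therefore
\[
\E|Z_k|_*^2\le\big(e^{-\nu''\alpha_k}+C\varepsilon\alpha_k+C\delta_k\big)^2\,\E|Z_{k-1}|_*^2+C\alpha_k^2 .
\]
The block sums of $\delta_k$ tend to $0$. So for small $\varepsilon$ we get $\E\|Z_n\|^2\le C\sum_{k\le n}\alpha_k^2e^{-c(T_n-T_k)}\to0$. This is (A4), and (A3) and (A5) are then clear.
\end{proof}

\subsection{Proof of Lemma \ref{lm:window}}\label{app:window}

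\begin{proof}
\textbf{Step 1.} Choice of the window, and part (a).

By the Jordan form, $\|e^{tD^\top}\ell\|\ge c_\ell e^{\nu t}$ for each $\ell\ne0$ and all $t\ge0$. By (C1), the forms $\sum_{T_k\le T}\alpha_k^2\|e^{T_kD^\top}\ell\|^2$ increase to infinity with $T$. By Dini's theorem they do so uniformly on the unit sphere. Equivalently,
\begin{equation}\label{eq:forget}
\|U(T)^{-1/2}e^{-TD}\|\to0\qquad(T\to\infty).
\end{equation}
For $t\ge0$ put
\[
\rho(t)=\sum_{j\ge0}\kappa(j)\sigma(t-j),\qquad
\epsilon(t)=\sup_{s\ge t}\big(\rho(s)+\E\min\{1,\|Z_{n(s)}\|\}\big)^{1/2}.
\]
The function $\epsilon$ is positive and nonincreasing, and it tends to $0$ by (A4). As $t\to\infty$,
\begin{equation}\label{eq:eps}
\sigma(t)\le\rho(t)=o(\epsilon(t)),\qquad \|Z_{n(t)}\|/\epsilon(t)\overset{p}{\to}0 .
\end{equation}

Let $m(T)$ be the least integer $i\ge0$ with
\[
\|U(T)^{-1/2}e^{-iD}\|\,\epsilon(T-i)\le1 .
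\]
For fixed $t$, the integer $i=\lfloor T-t\rfloor$ satisfies this for large $T$, by \eqref{eq:forget}. So $m(T)$ exists and $T-m(T)\to\infty$. For fixed $i$, the left side is at least $\kappa(i)\epsilon(T)/\sigma(T)\to\infty$. So $m(T)\to\infty$.

Take $m=m(T_n)$. For $i<m$, minimality gives $1<\psi_{m-1}\epsilon(t_{m-1})\le\psi_i\,\kappa(m-1-i)\,\epsilon(t_m)$. With \eqref{eq:trace} this yields
\begin{equation}\label{eq:small}
a_i^{1/2}\le C\psi_i^{-1}\le C\kappa(m-1-i)\,\epsilon(t_m)\qquad(i<m).
\end{equation}
Consequently
\[
\sum_{i<m}\psi_ia_i^{q/2}\le C\sum_{i<m}a_i^{p/2}\le C\epsilon(t_m)^p\to0,\qquad
\sum_{i\ge m}\psi_i\sigma_i\le\psi_m\rho(t_m)\le\frac{\rho(t_m)}{\epsilon(t_m)}\to0 .
\]
Since $a_i^{q/2}\le C\sigma_i$, part (a) follows.

\medskip
\textbf{Step 2.} A second window, and the event $\Omega_n$.

Put $m'=m+m(t_m)$ and $\epsilon_n=\epsilon(t_{m'})$. Then $t_{m'}\to\infty$ and $\epsilon_n\to0$. Applying \eqref{eq:small} with the terminal times $T_n$ and $t_m$ gives
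\begin{equation}\label{eq:ap}
\sum_{i<m'}a_i^p\le C\epsilon_n^{2p}.
\end{equation}
For $i\le m$, the definition of $m(t_m)$ and \eqref{eq:mono} give
\begin{equation}\label{eq:init}
\kappa(m'-i)\,\epsilon_n\le\|e^{-(m-i)D}U(t_m)^{1/2}\|\;\|U(t_m)^{-1/2}e^{-(m'-m)D}\|\,\epsilon_n\le\sigma_i .
\end{equation}
Define $\zeta_{m'}=\epsilon_n$ and, for $i<m'$,
\[
\zeta_i=a_i^{1/2}+\max_{k\in I_i}\Big\|\sum_{n_{i+1}<j\le k}\alpha_je^{-(t_i-T_j)D}G_j\tilde\xi_j\Big\| .
\]
Doob's inequality gives $\E\zeta_i^2\le Ca_i$ for $i<m'$. We have $\zeta_i\ge a_i^{1/2}$ for all $i\le m'$, where the case $i=m'$ uses \eqref{eq:eps}. Let
\[
\Omega_n=\Big\{\|Z_{n_{m'}}\|\le\epsilon_n,\quad \sum_{i\le m'}\zeta_i^{2p}\le\epsilon_n^p\Big\}.
\]
Since $p\le1$, \eqref{eq:ap} gives $\E\sum_{i\le m'}\zeta_i^{2p}\le C\epsilon_n^{2p}$. By Markov's inequality and \eqref{eq:eps}, $\PP(\Omega_n)\to1$. On $\Omega_n$ every $\zeta_i$ is at most $\epsilon_n^{1/2}$.

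\medskip
\textbf{Step 3.} A pathwise bound with a slightly reduced decay rate.

Fix $\nu/q<\nu'<\nu''<\nu$ and a small $r_1\in(0,r_0]$, and work on $\Omega_n$. Let $\tau$ be the first $k\ge n_{m'}$ with $\|Z_k\|>r_1$. Then $\tau>n_{m'}$. For $n_{m'}<j\le\tau$ we have $\xi_j=\tilde\xi_j$ and $\|R_j\|\le Cr_1^p\|Z_{j-1}\|$. For $i<m'$ and $k\in I_i$ with $k\le\tau$, \eqref{eq:voc} and \eqref{eq:basic} therefore give
\[
|Z_k|_*\le e^{-\nu''(T_k-T_{n_{i+1}})}|Z_{n_{i+1}}|_*+C\zeta_i+\eta\max_{n_{i+1}\le j<k}|Z_j|_*,\qquad \eta=Cr_1^p+o(1).
\]
The block lengths $T_{n_i}-T_{n_{i+1}}$ tend to $1$, uniformly in $i<m'$. Choose $r_1$ so small that, for large $n$,
\[
\eta\le\tfrac12,\qquad e^{-\nu''(T_{n_i}-T_{n_{i+1}})}+2\eta\le e^{-\nu'} .
\]
Induction on $k$ gives $|Z_k|_*\le2(|Z_{n_{i+1}}|_*+C\zeta_i)$. If $n_i\le\tau$, it follows that $|Z_{n_i}|_*\le e^{-\nu'}|Z_{n_{i+1}}|_*+2C\zeta_i$. Iterating over the blocks,
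\[
\|Z_k\|\le C\sum_{l=i}^{m'}e^{-\nu'(l-i)}\zeta_l\le C\epsilon_n^{1/2}\qquad(k\in I_i,\ k\le\tau).
\]
For large $n$ this is less than $r_1$, so $\tau>n$. Thus on $\Omega_n$,
\begin{equation}\label{eq:rough}
M_i\le C\sum_{l=i}^{m'}e^{-\nu'(l-i)}\zeta_l\le C\epsilon_n^{1/2}\qquad(i<m').
\end{equation}

\medskip
\textbf{Step 4.} The exact decay rate, and part (b).

Fix $\beta\in(\nu,q\nu')$. By \eqref{eq:rough} and H\"older's inequality,
\[
M_j^q\le C\sum_{l=j}^{m'}e^{-\beta(l-j)}\zeta_l^q .
\]
Since $\kappa(j-i)\le Ce^{\nu(l-j)}\kappa(l-i)$, we have $\sum_{j=i}^l\kappa(j-i)e^{-\beta(l-j)}\le C\kappa(l-i)$. Also $a_j\le\zeta_j^q$ on $\Omega_n$.

Let $i<m$, and put $L_i=\sum_{n_{m'}<j\le n_{i+1}}\alpha_je^{-(t_i-T_j)D}G_j\tilde\xi_j$. Starting \eqref{eq:voc} at $n_{m'}$, we obtain on $\Omega_n$
\begin{align*}
M_i&\le C\Big(\kappa(m'-i)\epsilon_n+\|L_i\|+\zeta_i+\sum_{j=i}^{m'-1}\kappa(j-i)\big(M_j^q+a_j+a_{j+1}\big)\Big)\\
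&\le C\Big(\kappa(m'-i)\epsilon_n+\|L_i\|+\zeta_i+\sum_{l=i}^{m'}\kappa(l-i)\zeta_l^{1+p}\Big)\\
&\le C\|L_i\|+C\Big(\sum_{l=i}^{m'}\kappa(l-i)^2\zeta_l^2\Big)^{1/2}.
\end{align*}
The last line uses the Cauchy--Schwarz inequality and $\sum_l\zeta_l^{2p}\le1$. By orthogonality of martingale differences, \eqref{eq:trace} and \eqref{eq:init},
\[
\E[M_i^21_{\Omega_n}]\le C\sum_{l\ge i}\kappa(l-i)^2a_l+C\kappa(m'-i)^2\epsilon_n^2\le C\sigma_i^2 .
\]
Together with \eqref{eq:rough}, this proves (b).

\medskip
\textbf{Step 5.} Part (c).

Use \eqref{eq:voc} from $n_m$ to $n$ and multiply by $V_n^{-1/2}$. By \eqref{eq:basic}, $\|V_n^{-1/2}B\|\le C\|U_n^{-1/2}B\|$ for every matrix $B$. On $\Omega_n$ we have $\xi_k=\tilde\xi_k$ for $n_m<k\le n$. Four terms separate the result from the two sums in \eqref{eq:repr}.
\begin{enumerate}
\item The initial term is at most $C\psi_m\|Z_{n_m}\|\le C\|Z_{n(t_m)}\|/\epsilon(t_m)$, which is $o_P(1)$ by \eqref{eq:eps}.
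\item On $\Omega_n$, the terms with $E_k$ add up to at most $C\sum_{i<m}\psi_i(a_i+a_{i+1})\le C\sum_i\psi_ia_i^{q/2}\to0$.
\item Replacing $G_k$ by $G$ in the noise has mean square error at most $C\max_{k>n_m}\alpha_k^2\sum_i\psi_i^2a_i\to0$.
\item The added noise $\sum_{k\le n_m}W_{nk}G\tilde\xi_k$ has $L^2$ norm at most $C\sum_{i\ge m}\psi_i\sigma_i\to0$.
\end{enumerate}
This proves (c).
\end{proof}

\subsection{Proof of Lemma \ref{lm:modes}}\label{app:modes}

\begin{proof}
Let $b<b'<q\nu$. For $j\ge i$,
\[
\|U_n^{-1/2}e^{-iD}P_b\|\le\psi_j\|e^{(j-i)D}P_b\|\le C\psi_je^{b'(j-i)} .
\]
Since $q/2\le1$, \eqref{eq:trace} gives $\sigma_i^q\le C\sum_{j\ge i}\kappa(j-i)^qa_j^{q/2}$. Hence
\[
\Gamma_n(b)\le C\sum_j\psi_ja_j^{q/2}\sum_{l\ge0}e^{b'l}\kappa(l)^q .
\]
The inner series converges. The outer sum tends to $0$ by Lemma \ref{lm:window}(a), applied to any test problem.

If $b>q\nu$, the last estimate in \eqref{eq:trace} gives
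\[
\Gamma_n(b)\le C\psi_0\sigma_0^q\sum_{i\ge0}\|e^{-iD}P_b\|e^{q\nu i}\le C\psi_0\sigma_0^q . \qedhere
\]
\end{proof}

\end{document}
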